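\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Noise as a Singular Direction: Stronger Second-Order Necessary Conditions for Optimal Control with Recursive Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study singular optimal controls of a diffusion with a recursive cost and a nonconvex control domain. The coefficients are deterministic, with bounded Lipschitz first derivatives in the state variables. We consider the singular values that leave the diffusion coefficient unchanged, which is no restriction when the noise is uncontrolled. A drift added to the Brownian motion is shown to act as an extra singular control. This gives a multipoint second-order maximum principle for every matrix in the second-order superjet of the value function. For twice differentiable coefficients, a family of linear adjoint equations produces such matrices. Already for the usual second-order adjoint process, the lower bound zero in the inequality of Tang and of Dong and Meng is replaced by an explicit nonnegative quantity. For that process and compact sets of singular data, our pointwise conditions are complete. If the noise is uncontrolled and the optimal state has a density, the inequality becomes a vector identity.
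\end{abstract}

\section{Introduction}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ on a complete probability space $(\Omega,\F,\mathbb P)$, with augmented natural filtration $\{\F_t\}$. A control $u$ with values in a nonempty set $U\subset\R^m$ determines a state process in $\R^n$,
\begin{equation}\label{state}
dx(t)=b(t,x(t),u(t))\,dt+\sigma(t,x(t),u(t))\,dW(t),\qquad x(0)=x_0,
\end{equation}
and a scalar cost process, given by the backward stochastic differential equation (BSDE)
\begin{equation}\label{cost}
-dy(t)=f(t,x(t),y(t),z(t),u(t))\,dt-\la z(t),dW(t)\ra,\qquad y(T)=h(x(T)).
\end{equation}
The recursive cost of $u$ is $J(u):=y(0)$.

\begin{definition}
A control is admissible if it is predictable, $U$-valued and $\E\int_0^T|u|^2dt<\infty$.
\end{definition}

\begin{problem}
Minimize $J(u)$ over all admissible controls.
\end{problem}

Let $\bar u$ be optimal. A value $v$ is singular when it gives the Hamiltonian the same value as $\bar u(t)$. The first-order maximum principle cannot separate such a value from $\bar u(t)$. For $\sigma$ independent of the control, Dong and Meng \cite{DM} proved that, if $\bar u$ is singular on a fixed region $V\subset U$, then
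\begin{equation}\label{old}
\la\delta G(t;v)+P(t)\delta b(t;v),\delta b(t;v)\ra\ge0,\qquad v\in V.
\end{equation}
Here $P$ is the second-order adjoint process, and the remaining notation is recalled in Section 2.

An informal argument suggests that \eqref{old} loses information. A spike variation displaces the state, and $P$ measures the cost of this displacement when the controller goes on using $\bar u(\omega)$. If the coefficients are deterministic, the controller may instead evaluate $\bar u$ on a shifted Brownian path, and so treat part of the displacement as noise. By Girsanov's theorem this amounts to replacing
\[
(b,f)\quad\text{by}\quad(b+\sigma a,\ f-\la z,a\ra),
\]
where $a$ is an unconstrained $\R^d$-valued control. The enlarged problem is again recursive. It has the same value function, and every value of $a$ turns out to be singular. The new conditions come from the interaction of these directions with the singular values of $u$.

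We now recall the earlier work. The general first-order principle is due to Peng \cite{Pe90}, and its recursive form to Hu \cite{Hu}. Deterministic second-order conditions, including those obtained from packets of spike variations, are surveyed by Gabasov and Kirillova \cite{GK}. Tang \cite{Ta} proved \eqref{old} for non-recursive costs. For controlled diffusion coefficients there are integral conditions \cite{BS,FZZ} and, under Malliavin regularity, pointwise conditions \cite{ZZ1,ZZ2,FZZ}. L.~Zhang \cite{LZ} treated recursive costs with a convex control domain in this way, and Hao and Meng \cite{HM} treated recursive systems with delay. For non-recursive costs and uncontrolled noise, the nonconvex condition of \cite{ZZ2} reduces to \eqref{old}. We know of no earlier strengthening of \eqref{old} that uses the noise directions.

A second line of work relates adjoint processes to the value function. That $(p,P)$ lies in its second-order superjet, where $(p,q)$ is the first-order adjoint pair, was shown by Zhou (see \cite[Chapter 5]{YZ}) and, for recursive costs, by Nie, Shi and Wu \cite{NSW}. The same chapter of \cite{YZ} contains the inequality $\tr\bar\sigma^*(P\bar\sigma-q)\ge0$, written here in our sign convention. In the deterministic case, Frankowska and Hoehener \cite{FH} studied a second-order maximum principle together with such sensitivity relations. Shifting the Brownian path and compensating by a change of measure is Bismut's device \cite{Bi} from the Malliavin calculus.

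Our results concern deterministic coefficients with bounded Lipschitz first derivatives, and singular values that do not change $\sigma$ at the optimal state. The singular set may be random and may depend on time.
\begin{itemize}
\item Theorem \ref{T1} is a multipoint second-order principle in which $P$ is replaced by \emph{any} matrix of the superjet, diminished by a Schur complement. It needs no second derivatives.
\item For twice differentiable coefficients, Theorem \ref{T2} produces such matrices from a family of linear adjoint equations, which contains the usual one. In particular, under the hypotheses of \cite{DM},
\begin{equation}\label{new}
\la\delta G+P\delta b,\delta b\ra\ \ge\ \la M^+R^*\delta b,R^*\delta b\ra,\qquad R=P\bar\sigma-q,\quad M=\bar\sigma^*R\ge0,
\end{equation}
where $M^+$ is the Moore--Penrose inverse.
\item Theorem \ref{T3} is a converse. Any values of $(\bar\sigma,q,P)$ and any compact set of pairs $(\delta b,\delta G)$, containing the origin, that pass our test occur along an optimal control of some problem.
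\item Theorem \ref{T4} gives a vector identity when the noise is uncontrolled and the optimal state has a density. The noise may be degenerate.
\end{itemize}
We make no claim about singular values that change $\sigma$, which \cite{ZZ2} does treat. Example 1 shows that \eqref{new} is false for random coefficients.

Section 2 gives the assumptions and the main results. Section 3 contains the expansions, and Section 4 the proofs of the theorems. Section 5 has three examples. In the first two, our conditions give the exact threshold of optimality, which no comparison with singular-valued controls can detect.

\section{Formulation of the Problem and the Main Results}

\subsection{Notations}

Vectors are columns, $A^*$ is the transpose of $A$, $A(x)^2:=\la Ax,x\ra$ and $\la A,B\ra:=\tr A^*B$. The columns of $\sigma$ and $q$ are $\sigma^j$ and $q^j$. We write $\E_t=\E[\,\cdot\,|\F_t]$ and $\|\cdot\|_k$ for the norm of $L^k(\Omega)$. The letter $C$ denotes constants that may change from line to line. We use predictable versions of all processes. The filtration is left continuous, that is, $\bigcup_{s<t}\F_s$ generates $\F_t$.

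\subsection{Basic Assumptions}

\begin{assumption}\label{A1}
The functions $b,\sigma,f,h$ are deterministic, Borel, defined for $u\in\bar U$, and continuously differentiable in $(x,y,z)$. They and their first derivatives are continuous in $u$. For some constant $K$, the first derivatives are bounded by $K$ and are $K$-Lipschitz in $(x,y,z)$, and
\[
|b(t,0,u)|+|\sigma(t,0,u)|+|f(t,0,0,0,u)|\le K(1+|u|).
\]
\end{assumption}

\begin{assumption}\label{A2}
For each $(t,u)$, the coefficients are twice continuously differentiable in $(x,y,z)$.
\end{assumption}

Together these are the hypotheses of \cite{DM}, read as bounding the whole Hessian of $f$, except that $\sigma$ may now depend on $u$. Throughout, Assumption \ref{A1} holds and $\bar u$ is an optimal control with $\E\int_0^T|\bar u|^8dt<\infty$. Its state and cost processes are $(\bar x,\bar y,\bar z)$.

The solution of \eqref{state}--\eqref{cost} depends continuously on $u\in L^2(dt\otimes d\mathbb P)$. Bounded $U$-valued controls are dense among the square integrable $\bar U$-valued ones. Hence a control that is optimal in the class $\sup_t\E|u(t)|^8<\infty$ of \cite{DM} is optimal in ours, and we may and do assume that $U$ is closed.

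We recall two standard facts \cite{BDHPS,EPQ}.

\begin{lemma}\label{L1}
Let $(Y,Z)$ be the square integrable solution on $[s,t]$ of a BSDE whose generator $g(r,y,z)$ is uniformly Lipschitz in $(y,z)$.

(a) For $k\ge2$,
\[
\E_s\Big[\sup_{[s,t]}|Y|^k+\Big(\int_s^t|Z|^2dr\Big)^{k/2}\Big]\le C_k\E_s\Big[|Y(t)|^k+\Big(\int_s^t|g(r,0,0)|dr\Big)^k\Big].
\]

(b) Let $Y$ be scalar. Let $(\tilde Y,\tilde Z)$ be square integrable with $-d\tilde Y=[g(r,\tilde Y,\tilde Z)-\rho]dr-\la\tilde Z,dW\ra$, where $\int_s^t|\rho|dr\in L^2$. Then
\[
Y(s)-\tilde Y(s)=\E_s\Big[\Gamma(t)(Y(t)-\tilde Y(t))+\int_s^t\Gamma\rho\,dr\Big].
\]
Here $d\Gamma=\Gamma(\alpha\,dr+\la\gamma,dW\ra)$ and $\Gamma(s)=1$, with $\alpha,\gamma$ bounded by the Lipschitz constant. In particular $\Gamma>0$ and $\E_s\sup_{[s,t]}|\Gamma-1|^k\le C_k(t-s)^{k/2}$.
\end{lemma}

\subsection{The Main Results}

The Hamiltonian is
\[
H(t,x,y,z,u,p,q)=\la p,b(t,x,u)\ra+\la q,\sigma(t,x,u)\ra+f(t,x,y,z,u).
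\]
A bar over a coefficient denotes its value along $(\bar x,\bar y,\bar z,\bar u)$. With all derivatives taken at $(t,\bar x(t),\bar y(t),\bar z(t),v)$, put
\[
G(t;v)=b_x^*p+\sum_j(\sigma_x^j)^*q^j+f_x+f_yp+\sum_jf_{z_j}\big((\sigma_x^j)^*p+q^j\big).
\]
The first-order adjoint equation of \cite{Hu} is
\begin{equation}\label{adj1}
-dp=G(t;\bar u(t))\,dt-q\,dW,\qquad p(T)=h_x(\bar x(T)).
\end{equation}
By Lemma \ref{L1}(a), $p$ is bounded and $\E_t(\int_t^T|q|^2dr)^k\le C_k$ for all $k$. The symbols $\delta b(t;v)$, $\delta H(t;v)$ and $\delta G(t;v)$ denote the value at $v$ minus the value at $\bar u(t)$, the other arguments being $(\bar x,\bar y,\bar z,p,q)$. Set
\begin{gather*}
U_0(t)=\{v\in U:\sigma(t,\bar x(t),v)=\bar\sigma(t)\},\qquad V(t)=\{v\in U_0(t):\delta H(t;v)=0\},\\
\K(t)=\{(\delta b(t;v),\delta G(t;v)):v\in V(t)\}.
\end{gather*}
The random set $V(t)$ is the singular set. It contains $\bar u(t)$. In the setting of \cite{DM} we have $U_0(t)=U$ and $V\subset V(t)$.

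Let $Y(t,\chi;u)$ be the value at time $t$ of the cost process when the state starts from $\chi\in L^2(\F_t)$ at time $t$. Let $\mathcal U^t$ be the set of admissible controls on $[t,T]$ that depend only on the increments of $W$ after $t$. For $u\in\mathcal U^t$ and $x\in\R^n$, $Y(t,x;u)$ is deterministic. The value function is $\Y(t,x)=\inf_{u\in\mathcal U^t}Y(t,x;u)$. Define
\begin{gather*}
D(t,\eta)=\Y(t,\bar x(t)+\eta)-\bar y(t)-\la p(t),\eta\ra,\\
\N(t)=\big\{N=N^*\in\R^{n\times n}:\ D(t,\eta)\le\tfrac12N(\eta)^2+o(|\eta|^2)\text{ as }\eta\to0\big\}.
\end{gather*}
We shall see that $D(t,0)=0$. Thus $N\in\N(t)$ means that $(p(t),N)$ is in the second-order superjet of $\Y(t,\cdot)$ at $\bar x(t)$.

For a symmetric matrix $N$ and a finite ordered list $L=(\beta_i,g_i)_{i\le k}$ in $\R^n\times\R^n$, put
\begin{equation}\label{form}
\C_N(L)=\sum_{i=1}^k\Big\la g_i+N\beta_i,\ \sum_{j<i}\beta_j+\tfrac12\beta_i\Big\ra=\C_0(L)+\tfrac12N\Big(\sum_i\beta_i\Big)^2 .
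\end{equation}

\begin{definition}\label{test}
Let $\sigma,q\in\R^{n\times d}$, let $N$ be symmetric, and let $(0,0)\in\K\subset\R^n\times\R^n$. Put
\[
R=N\sigma-q,\qquad M=\sigma^*R,\qquad\hat N=N-RM^+R^*.
\]
The quadruple $(\sigma,q,N,\K)$ passes the second-order test if:
\begin{enumerate}
\item[(C1)] $\sigma^*q$ is symmetric, and $\sigma^*g+q^*\beta=0$ for all $(\beta,g)\in\K$;
\item[(C2)] $M\ge0$, and $R^*\beta$ is in the range of $M$ for all $(\beta,g)\in\K$;
\item[(C3)] $\C_{\hat N}\big((\lambda_i\beta_i,\lambda_ig_i)_{i\le k}\big)\ge0$ for all $k\ge1$, $\lambda_i\ge0$ and $(\beta_i,g_i)\in\K$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold. For a.e.\ $t$, almost surely,
\begin{equation}\label{first}
\bar z(t)=\bar\sigma(t)^*p(t),\qquad\delta H(t;v)\ge0\quad\text{for all }v\in U_0(t).
\end{equation}
Moreover, for a.e.\ $t$, almost surely, $\N(t)$ is nonempty and $(\bar\sigma(t),q(t),N,\K(t))$ passes the second-order test for every $N\in\N(t)$.
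\end{theorem}

The first-order part \eqref{first} is needed in the proof; its inequality is contained in \cite{Hu} for twice differentiable data.

The next result provides elements of $\N(t)$ without knowledge of $\Y$. Let
\[
F(t,\xi,v)=H\big(t,\bar x+\xi,\ \bar y+\la p,\xi\ra,\ \bar z+(\sigma(t,\bar x+\xi,v)-\bar\sigma)^*p+q^*\xi,\ v,p,q\big).
\]
Since $p$ is bounded, $F_\xi$ is Lipschitz in $\xi$ with constant $C(1+|q(t)|^2)$. For $v\in U_0(t)$,
\begin{equation}\label{Fv}
F(t,0,v)-F(t,0,\bar u(t))=\delta H(t;v),\qquad F_\xi(t,0,v)=G(t;v).
\end{equation}
Call a predictable $\R^{d\times n}$-valued process $\Theta$ a \emph{gain} if $|\Theta|(1+|\bar\sigma|)$ is bounded. Under Assumption \ref{A2}, let $(P^\Theta,Q^\Theta)$ solve the linear BSDE
\begin{equation}\label{adj2}
-dP=\Lambda\,dt-\sum_jQ^jdW^j,\qquad P(T)=h_{xx}(\bar x(T)),
\end{equation}
where
\begin{align*}
\Lambda={}&F_{\xi\xi}(t,0,\bar u(t))+\bar f_yP+\bar b_x^*P+P\bar b_x+(P\bar\sigma-q)\Theta+\Theta^*(P\bar\sigma-q)^*\\
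&+\sum_j\Big\{(\bar\sigma^j_x)^*P\bar\sigma^j_x+(\bar\sigma^j_x)^*Q^j+Q^j\bar\sigma^j_x+\bar f_{z_j}\big[(\bar\sigma^j_x)^*P+P\bar\sigma^j_x+Q^j\big]\Big\}.
\end{align*}
The coefficients of $P$ and $Q$ are bounded, and the free term is at most $C(1+|q|^2)$. So $P^\Theta$ is symmetric and bounded, and $\int_0^T|Q^\Theta|^2dt$ has moments of all orders. The process $P^0$ is the second-order adjoint process of \cite{Hu,DM}.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\Theta$ be a gain. For each $t$, $P^\Theta(t)\in\N(t)$ almost surely. Hence, for a.e.\ $t$, almost surely, $(\bar\sigma(t),q(t),P^\Theta(t),\K(t))$ passes the second-order test. In particular, with $R=P^\Theta\bar\sigma-q$ and $M=\bar\sigma^*R$,
\begin{equation}\label{main}
\la\delta G(t;v)+P^\Theta(t)\delta b(t;v),\delta b(t;v)\ra\ \ge\ M^+\big(R^*\delta b(t;v)\big)^2\ \ge\ 0\qquad\text{for all }v\in V(t).
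\end{equation}
\end{theorem}

For $\Theta=0$ the inclusion is the one in \cite{NSW}, and \eqref{main} is \eqref{new}. Dropping the middle term then gives the main theorem of \cite{DM}.

The following converse shows that, for compact $\K(t)$, no further pointwise condition on $(\bar\sigma,q,P^0,\K(t))$ holds for all problems in our class.

\begin{theorem}\label{T3}
Let $(\sigma_0,q_0,P_0,\K)$ pass the second-order test, with $\K$ compact. Then there are a problem satisfying Assumptions \ref{A1} and \ref{A2} with uncontrolled noise, an optimal control $\bar u$ with moments of all orders, and a stopping time $\tau>0$, such that for a.e.\ $t$, almost surely on $\{t<\tau\}$,
\[
(\bar\sigma(t),q(t),P^0(t),\K(t))=(\sigma_0,q_0,P_0,\K).
\]
\end{theorem}

More can be said if one uses information on the law of the state.

\begin{theorem}\label{T4}
Let Assumption \ref{A1} hold, and let $\sigma$ be independent of $u$. There are Lebesgue-null Borel sets $Z_t\subset\R^n$ with the following property. For a.e.\ $t$, almost surely on $\{\bar x(t)\notin Z_t\}$, the set $\N(t)$ has a least element $N_\circ(t)$, and
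\begin{equation}\label{ident}
q(t)=N_\circ(t)\bar\sigma(t),\qquad\delta G(t;v)+N_\circ(t)\delta b(t;v)=0\quad\text{for all }v\in V(t).
\end{equation}
In particular, if $\bar x(t)$ has a density for a.e.\ $t$, then \eqref{ident} holds for a.e.\ $t$, almost surely.
\end{theorem}

The first identity in \eqref{ident} is classical for smooth value functions \cite{YZ}. Under Assumption \ref{A2}, the second one gives $\delta G+P^0\delta b=(P^0-N_\circ)\delta b$, and $P^0-N_\circ\ge0$. So the kernel $\la\delta G(t;v)+P^0\delta b(t;v),\delta b(t;w)\ra$ is symmetric and positive semidefinite on $V(t)\times V(t)$, whereas \eqref{old} concerns only its diagonal.

\section{First and Second Order Taylor Expansion}

Let $s<t$ and $\chi\in L^8(\F_s)$. Let $u$ be admissible with $\E\int_s^t|u|^8dr<\infty$, and let $a$ be a bounded predictable $\R^d$-valued process. The \emph{shifted system} on $[s,t]$ is
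\begin{equation}\label{shift}
\left\{\begin{aligned}
dx&=[b(r,x,u)+\sigma(r,x,u)a]\,dr+\sigma(r,x,u)\,dW,&x(s)&=\chi,\\
-dy&=[f(r,x,y,z,u)-\la z,a\ra]\,dr-\la z,dW\ra,&y(t)&=\Y(t,x(t)).
\end{aligned}\right.
\end{equation}
For $a=0$, the next lemma is part of Peng's dynamic programming principle \cite{Pe92}. We include the usual pasting argument because our coefficients are only measurable in time and $U$ may be unbounded.

\begin{lemma}\label{L2}
For each $t$, the function $\Y(t,\cdot)$ is finite and Lipschitz, and $\bar y(t)=\Y(t,\bar x(t))$ a.s. Moreover, the solution of \eqref{shift} satisfies $y(s)\ge\Y(s,\chi)$ a.s.
\end{lemma}

\begin{proof}
Standard estimates give $|Y(t,\chi;u)-Y(t,\chi';u)|\le C|\chi-\chi'|$ a.s. So $\Y(t,\cdot)$ is Lipschitz or identically $-\infty$. For a finite partition $(A_l)$ of $\Omega$ in $\F_t$, uniqueness gives
\[
Y\Big(t,\sum_l1_{A_l}\chi_l;\sum_l1_{A_l}u_l\Big)=\sum_l1_{A_l}Y(t,\chi_l;u_l).
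\]
Controls $\sum1_{A_l}u_l$ with $u_l\in\mathcal U^t$ are $L^2$-dense among the admissible controls on $[t,T]$, and simple random variables are dense in $L^2(\F_t)$. Therefore, for every admissible $u$,
\begin{equation}\label{lower}
Y(t,\chi;u)\ge\Y(t,\chi)\quad\text{a.s.}
\end{equation}

Let $u\in\mathcal U^t$. Switch from $\bar u$ to $u$ at time $t$ on the event $\{Y(t,\bar x(t);u)<\bar y(t)\}$. If this event had positive probability, strict comparison would give a cost below $J(\bar u)$. Hence $\bar y(t)\le Y(t,x;u)+C|\bar x(t)-x|$ a.s.\ for each $x$. Take the infimum over $u$, and let rational $x$ tend to $\bar x(t)$. We find that $\Y(t,\cdot)$ is finite and $\bar y(t)\le\Y(t,\bar x(t))$. The reverse inequality is \eqref{lower}.

Now consider \eqref{shift} with $a=0$. Approximate $x(t)$ by simple random variables and paste nearly optimal controls from $\mathcal U^t$. This gives admissible $u_k$ with $Y(t,x(t);u_k)\to\Y(t,x(t))$ in $L^2$. Continue $u$ by $u_k$ after $t$, apply \eqref{lower} at time $s$, and let $k\to\infty$. We obtain $y(s)\ge\Y(s,\chi)$. This step uses only square integrability of $\chi$ and $u$.

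Next let $a=\sum_la_l1_{(t_l,t_{l+1}]}$ be a step process supported in $[s,t]$, with $a_l$ bounded and $\F_{t_l}$-measurable. Then $\tilde W=W+\int_0^\cdot a\,dr$ is a Brownian motion under an equivalent measure $\tilde{\mathbb P}$, whose density has moments of all orders. One recovers $W$ from $\tilde W$ one interval at a time, so the two processes generate the same filtration. In terms of $\tilde W$, \eqref{shift} is the system with $a=0$, and $\chi,u,x,y,z$ are square integrable under $\tilde{\mathbb P}$. Because the coefficients are deterministic, the value function built from $(\tilde{\mathbb P},\tilde W)$ is again $\Y$. So the previous case applies.

A general $a$ is an a.e.\ limit of uniformly bounded step processes. The inequality passes to the limit by the stability of SDEs and BSDEs.
\end{proof}

The next identity follows Hu's way \cite{Hu} of expressing the variation of $(y,z)$ through that of $x$.

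\begin{lemma}\label{L3}
In \eqref{shift}, suppose that $u(r)\in U_0(r)$. Put
\[
\xi=x-\bar x,\qquad\tilde y=\bar y+\la p,\xi\ra,\qquad\tilde z=\bar z+(\sigma(r,x,u)-\bar\sigma)^*p+q^*\xi.
\]
Then $-d\tilde y=[f(r,x,\tilde y,\tilde z,u)-\la\tilde z,a\ra-\rho]\,dr-\la\tilde z,dW\ra$, where
\begin{align}
\rho&=F(r,\xi,u)-F(r,0,\bar u)-\la G(r;\bar u),\xi\ra+\la\bar\sigma^*p-\bar z,a\ra-\la qa,\xi\ra\label{rho1}\\
&=\delta H(r;u)+\la\bar\sigma^*p-\bar z,a\ra+\la\delta G(r;u)-qa,\xi\ra+O\big((1+|q|^2)|\xi|^2\big).\label{rho2}
\end{align}
The constant in the last term is deterministic.
\end{lemma}

\begin{proof}
By \eqref{adj1} and It\^o's formula, with $b$ and $\sigma$ evaluated at $(r,x,u)$,
\[
d\tilde y=\big[-\bar f-\la G(r;\bar u),\xi\ra+\la p,b+\sigma a-\bar b\ra+\la q,\sigma-\bar\sigma\ra\big]dr+\la\tilde z,dW\ra .
\]
Since $\sigma^*p-\tilde z=\bar\sigma^*p-\bar z-q^*\xi$, this gives \eqref{rho1}. Then \eqref{rho2} follows from \eqref{Fv} and the Lipschitz bound for $F_\xi$.
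\end{proof}

As $\sup|\xi|\in L^8$, the triple $(\tilde y,\tilde z,\rho)$ has the integrability required in Lemma \ref{L1}(b).

\begin{lemma}\label{L4}
There is a constant $C_0$ such that, for each $t$, almost surely $D(t,\eta)\le C_0|\eta|^2$ for all $\eta$. Also, $\Y(t,\cdot)-C_0|\cdot|^2$ is concave.
\end{lemma}

\begin{proof}
Apply Lemma \ref{L3} on $[t,T]$ with $u=\bar u$, $a=0$ and $x(t)=\bar x(t)+\eta$. Then $\E_t\sup|\xi|^k\le C_k|\eta|^k$ and $|\rho|\le C(1+|q|^2)|\xi|^2$. Also $|h(x(T))-\tilde y(T)|\le C|\xi(T)|^2$. Lemma \ref{L1}(b) and the conditional H\"older inequality give
\[
Y(t,\bar x(t)+\eta;\bar u)\le\bar y(t)+\la p(t),\eta\ra+C_0|\eta|^2 .
\]
By \eqref{lower}, the first claim holds for rational $\eta$, and then for all $\eta$ by continuity.

The displayed estimate does not use optimality, and $C_0$ depends only on $K$, $T$ and the dimensions. Apply it to a bounded $u\in\mathcal U^t$, an arbitrary initial point, and the corresponding adjoint process. It shows that $Y(t,\cdot\,;u)-C_0|\cdot|^2$ has an affine majorant touching it at each point. So this function is concave, and the same is true of the infimum over $u$.
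\end{proof}

We now combine spike variations with shifts. A \emph{selection} is a predictable process $v$ with $v(r)\in U_0(r)$ and $\E\int_0^T|v|^8dr<\infty$. Fix selections $v_i$, vectors $a_i\in\R^d$ and numbers $\lambda_i>0$, for $i\le k$. Define
\begin{gather*}
\beta_i(r)=\delta b(r;v_i(r))+\bar\sigma(r)a_i,\qquad g_i(r)=\delta G(r;v_i(r))-q(r)a_i,\\
\kappa_i(r)=\delta H(r;v_i(r))+\la\bar\sigma(r)^*p(r)-\bar z(r),a_i\ra .
\end{gather*}
Given $t\in(0,T)$ and a small $\eps>0$, put $s=t-\eps\sum\lambda_i$. Divide $(s,t]$ into consecutive intervals $I_1,\dots,I_k$ of lengths $\eps\lambda_i$. In \eqref{shift}, take $\chi=\bar x(s)$ and $(u,a)=(v_i,a_i)$ on $I_i$. Then $y(s)\ge\bar y(s)=\tilde y(s)$ by Lemma \ref{L2}, and $y(t)-\tilde y(t)=D(t,\xi(t))$. Lemmas \ref{L1}(b) and \ref{L3} give
\begin{equation}\label{var}
\E\Big[1_A\Big(\Gamma(t)D(t,\xi(t))+\int_s^t\Gamma\rho\,dr\Big)\Big]\ge0,\qquad A\in\F_s .
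\end{equation}

\begin{lemma}\label{L5}
For a.e.\ $t$, as $\eps\to0$,
\[
\frac{\xi(t)}\eps\to\zeta:=\sum_i\lambda_i\beta_i(t)\ \text{ in }L^8,\qquad\frac1\eps\int_s^t\Gamma\rho\,dr\to\sum_i\lambda_i\kappa_i(t)\ \text{ in }L^1 .
\]
If all the $\kappa_i$ vanish a.e., then also
\[
\frac1{\eps^2}\int_s^t\Gamma\rho\,dr\to\C_0(L)\ \text{ in }L^1,\qquad L=(\lambda_i\beta_i(t),\lambda_ig_i(t))_{i\le k}.
\]
\end{lemma}

\begin{proof}
The maps $\beta_i:[0,T]\to L^8(\Omega)$ and $g_i,\kappa_i:[0,T]\to L^2(\Omega)$ are Bochner integrable. Let $t$ be a Lebesgue point of all of them. Since $v_i(r)\in U_0(r)$, we have on $I_i$
\[
d\xi=[\beta_i(r)+O(|\xi|)]\,dr+O(|\xi|)\,dW,\qquad\xi(s)=0.
\]
Hence $\|\sup|\xi|\|_8\le C\sum_i\int_{I_i}\|\beta_i(r)\|_8dr=O(\eps)$. Let $\xi^0$ be the polygonal path that starts from $0$ at time $s$ and has slope $\beta_i(t)$ on $I_i$. The terms $O(|\xi|)$ contribute $O(\eps^{3/2})$ in $L^8$. So the Lebesgue property gives $\|\sup|\xi-\xi^0|\|_8=o(\eps)$, which proves the first limit.

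The remainder in \eqref{rho2} contributes, in $L^1$, at most
\[
C\,\|\sup\Gamma\|_4\,\|\sup|\xi|\|_8^2\,\Big\|\int_s^t(1+|q|^2)dr\Big\|_2=o(\eps^2).
\]
Since $\|\sup|\Gamma-1|\|_8\to0$, H\"older's inequality and the Lebesgue property give, in $L^1$,
\[
\int_{I_i}\Gamma\kappa_i\,dr=\eps\lambda_i\kappa_i(t)+o(\eps),\qquad
\int_{I_i}\Gamma\la g_i,\xi\ra\,dr=\Big\la g_i(t),\int_{I_i}\xi^0dr\Big\ra+o(\eps^2).
\]
Finally, $\int_{I_i}\xi^0dr=\eps^2\lambda_i\big(\sum_{j<i}\lambda_j\beta_j(t)+\frac12\lambda_i\beta_i(t)\big)$. Summing over $i$ proves the other two limits.
\end{proof}

\section{Proof of the Main Results}

The sets $U_0(r)$ and $V(r)$ are nonempty zero sets of functions that are continuous in $v$ and predictable in $(r,\omega)$. By Castaing's theorem \cite[Chapter 14]{RW}, each has a countable family of predictable selectors whose values are dense in it at every $(r,\omega)$. For $l=1,2,\dots$, replace each selector by $\bar u$ where its modulus exceeds $l$. Adding $\bar u$ itself, we obtain countable families $\mathcal S_0$ and $\mathcal S$ of selections, pointwise dense in $U_0$ and in $V$ respectively.

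\subsection{First Order Condition}

Take $k=1$, $\lambda_1=1$, $v_1\in\mathcal S_0$ and $a_1\in\mathbb Q^d$. By Lemmas \ref{L4} and \ref{L5}, the term containing $D$ in \eqref{var} is bounded above by $O(\eps^2)$. Divide \eqref{var} by $\eps$ and let $\eps\to0$. For a.e.\ $t$ we get $\E[1_A\kappa_1(t)]\ge0$ for all $A\in\bigcup_{r<t}\F_r$. Hence $\kappa_1(t)\ge0$ a.s.

The choice $v_1=\bar u$, with $a_1$ arbitrary, gives $\bar z=\bar\sigma^*p$. The choice $a_1=0$, together with density and continuity in $v$, gives $\delta H\ge0$ on $U_0(t)$. This proves \eqref{first}.

\subsection{Second Order Condition}

We begin with the linear algebra behind Definition \ref{test}. Call a pair \emph{allowed} if it has the form
\[
\lambda(\beta,g)+(\sigma a,-qa),\qquad\lambda\ge0,\quad(\beta,g)\in\K,\quad a\in\R^d.
\]

\begin{lemma}\label{L6}
The quadruple $(\sigma,q,N,\K)$ passes the second-order test if and only if $\C_N(L)\ge0$ for every finite list $L$ of allowed pairs.
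\end{lemma}

\begin{proof}
Put $e(a)=(\sigma a,-qa)$. For any allowed pair $(\beta,g)$, direct computation gives
\[
\C_N\big(e(a),(\beta,g),e(-a)\big)=\tfrac12\la g+N\beta,\beta\ra+\la\sigma^*g+q^*\beta,a\ra .
\]
If this is nonnegative for all $a$, then $\sigma^*g+q^*\beta=0$. For $(\beta,g)=e(a')$ this says that $\sigma^*q$ is symmetric. Thus both statements of the lemma imply (C1), which we now assume.

For any list,
\[
\C_0(L)=\tfrac12\Big\la\sum_ig_i,\sum_i\beta_i\Big\ra+\tfrac12\sum_{j<i}\big(\la g_i,\beta_j\ra-\la g_j,\beta_i\ra\big).
\]
By (C1), the second sum does not change when vectors $e(a_i)$ are added to the entries of a list of allowed pairs. Let $L_0=(\lambda_i\beta_i,\lambda_ig_i)_i$ with $(\beta_i,g_i)\in\K$, and let $L$ be obtained by adding $e(a_i)$ to its entries. Put $\beta=\sum\lambda_i\beta_i$ and $a=\sum a_i$. Using \eqref{form} and (C1) once more, we get
\[
\C_N(L)=\C_N(L_0)+\la R^*\beta,a\ra+\tfrac12M(a)^2 .
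\]
This is bounded below in $a$ exactly when $M\ge0$ and $R^*\beta$ is in the range of $M$. In that case the minimum is $\C_N(L_0)-\frac12M^+(R^*\beta)^2=\C_{\hat N}(L_0)$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T1}]
By Lemma \ref{L4}, $2C_0I\in\N(t)$. Define
\[
\bar D(t,\zeta)=\limsup_{\eps\downarrow0,\ \zeta'\to\zeta}\eps^{-2}D(t,\eps\zeta')\ \in[-\infty,C_0|\zeta|^2].
\]
This function is upper semicontinuous in $\zeta$. It is jointly measurable in $(\omega,\zeta)$, because the upper limit can be taken over rational $\eps$ and $\zeta'$. For every $N\in\N(t)$ we have $\bar D(t,\zeta)\le\frac12N(\zeta)^2$.

Take $v_i\in\mathcal S$ and rational $a_i$, $\lambda_i$. There are countably many such choices. Fix $t$ for which Lemma \ref{L5} holds for all of them. By \eqref{first}, all the $\kappa_i$ vanish a.e. The random variables
\[
X_\eps=\eps^{-2}\Gamma(t)\big(C_0|\xi(t)|^2-D(t,\xi(t))\big)
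\]
are nonnegative. Along a sequence on which $\xi(t)/\eps\to\zeta$ and $\Gamma(t)\to1$ a.s., we have $\liminf X_\eps\ge C_0|\zeta|^2-\bar D(t,\zeta)$. Fatou's lemma, \eqref{var} and Lemma \ref{L5} give
\[
\E\big[1_A\big(C_0|\zeta|^2-\bar D(t,\zeta)\big)\big]\le\E\big[1_A\big(C_0|\zeta|^2+\C_0(L)\big)\big],\qquad A\in\bigcup_{r<t}\F_r .
\]
The case $A=\Omega$ shows that $\bar D(t,\zeta)$ is integrable. Since these events form an algebra generating $\F_t$,
\begin{equation}\label{master}
\bar D(t,\zeta)+\C_0(L)\ge0\quad\text{a.s.}
\end{equation}

Discard countably many null sets. For each remaining $\omega$, the lists $L$ considered here are dense among the lists of allowed pairs for $(\bar\sigma(t),q(t),\K(t))$ of the same length. By upper semicontinuity, \eqref{master} holds for all lists of allowed pairs, $\zeta$ being the sum of their first components. For any $N\in\N(t)$, \eqref{form} now gives $\C_N(L)\ge0$. Lemma \ref{L6} completes the proof.
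\end{proof}

\subsection{The Family of Adjoint Equations}

\begin{proof}[Proof of Theorem \ref{T2}]
Write $(P,Q)=(P^\Theta,Q^\Theta)$. Choose $\psi\in C_c^\infty(\R^n;\R^n)$ with $\psi(\xi)=\xi$ near $0$. Put
\[
\Sigma(r,\xi)=\sigma(r,\bar x+\xi,\bar u)-\bar\sigma,\qquad
B(r,\xi)=b(r,\bar x+\xi,\bar u)-\bar b+\big(\bar\sigma+\Sigma(r,\xi)\big)\Theta\psi(\xi).
\]
Both functions vanish at $\xi=0$ and are uniformly Lipschitz in $\xi$. Fix $t$ and $\eta\in\R^n$, and solve $d\xi=B\,dr+\Sigma\,dW$ with $\xi(t)=\eta$. Then $\xi_*:=\sup_{[t,T]}|\xi|$ satisfies $\E_t\xi_*^k\le C_k|\eta|^k$.

The process $x=\bar x+\xi$ solves the forward equation of \eqref{shift} on $[t,T]$, with $u=\bar u$ and the bounded shift $a=\Theta\psi(\xi)$. Let $(y,z)$ solve the backward equation. By Lemma \ref{L2}, $y(t)\ge\Y(t,\bar x(t)+\eta)$.

With the notation of Lemma \ref{L3}, set
\[
\hat y=\tilde y+\tfrac12P(\xi)^2,\qquad\hat z=\tilde z+\nu,\qquad\nu_j=\la P\xi,\Sigma^j\ra+\tfrac12Q^j(\xi)^2 .
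\]
It\^o's formula gives $-d\hat y=[f(r,x,\hat y,\hat z,\bar u)-\la\hat z,a\ra-\hat\rho]\,dr-\la\hat z,dW\ra$, where
\begin{align*}
\hat\rho={}&\rho+f(r,x,\hat y,\hat z,\bar u)-f(r,x,\tilde y,\tilde z,\bar u)-\la\nu,a\ra\\
&-\tfrac12\Lambda(\xi)^2+\la P\xi,B\ra+\sum_j\big[\tfrac12P(\Sigma^j)^2+\la Q^j\xi,\Sigma^j\ra\big].
\end{align*}
Thus $\hat\rho(r)=\mathcal R(r,\xi(r))$ for a random field $\mathcal R$ that is continuous in $\xi$ and does not depend on $\eta$. Using $\bar z=\bar\sigma^*p$ in \eqref{rho1}, we find
\[
|\mathcal R(r,\xi)|\le C(1+|q(r)|^2+|Q(r)|)\,|\xi|^2 .
\]
For a.e.\ fixed $(r,\omega)$, as $\xi\to0$, the following hold up to $o(|\xi|^2)$:
\begin{align*}
\rho&=\tfrac12F_{\xi\xi}(r,0,\bar u)(\xi)^2-\la q\Theta\xi,\xi\ra,\\
f(r,x,\hat y,\hat z,\bar u)-f(r,x,\tilde y,\tilde z,\bar u)&=\tfrac12\bar f_yP(\xi)^2+\sum_j\bar f_{z_j}\big[\la P\xi,\bar\sigma_x^j\xi\ra+\tfrac12Q^j(\xi)^2\big],\\
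\la P\xi,B\ra&=\la P\xi,(\bar b_x+\bar\sigma\Theta)\xi\ra,\\
\tfrac12P(\Sigma^j)^2+\la Q^j\xi,\Sigma^j\ra&=\tfrac12P(\bar\sigma^j_x\xi)^2+\la Q^j\xi,\bar\sigma^j_x\xi\ra,
\end{align*}
and $\la\nu,a\ra=0$. By the definition of $\Lambda$ the quadratic terms cancel, so $\mathcal R(r,\xi)=o(|\xi|^2)$. Similarly $y(T)-\hat y(T)=\mathcal R_T(\xi(T))$, where $\mathcal R_T$ is the second-order Taylor remainder of $h$ at $\bar x(T)$.

For $0<\eps\le\infty$ let
\[
\Xi_\eps=\sup_{0<|\xi|\le\eps}\frac{|\mathcal R_T(\xi)|}{|\xi|^2}+\int_t^T\sup_{0<|\xi|\le\eps}\frac{|\mathcal R(r,\xi)|}{|\xi|^2}\,dr .
\]
Then $\Xi_\infty\in L^2$, and $\Xi_\eps\downarrow0$ a.s.\ as $\eps\downarrow0$ by dominated convergence. Also
\[
|y(T)-\hat y(T)|+\int_t^T|\hat\rho|\,dr\le\xi_*^2\big(\Xi_\eps+\eps^{-1}\xi_*\Xi_\infty\big).
\]
Lemma \ref{L1}(b) and the conditional H\"older inequality yield
\[
D(t,\eta)-\tfrac12P(t)(\eta)^2\le y(t)-\hat y(t)\le C|\eta|^2(\E_t\Xi_\eps^2)^{1/2}+C\eps^{-1}|\eta|^3(\E_t\Xi_\infty^2)^{1/2}.
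\]
Almost surely, the inequality between the outer terms holds for all rational $\eta$ and $\eps$, and hence for all $\eta$. Divide by $|\eta|^2$, let $\eta\to0$, and then let $\eps\to0$. This shows that $P(t)\in\N(t)$ a.s. The other assertions follow from Theorem \ref{T1}; inequality \eqref{main} is (C3) with $k=1$, together with (C2).
\end{proof}

\subsection{Completeness of the Test}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\Pi=\sigma_0^+\sigma_0$, the orthogonal projection onto $(\ker\sigma_0)^\perp$. Put
\[
N_0=q_0\sigma_0^++(q_0\sigma_0^+)^*-(\sigma_0^+)^*\sigma_0^*q_0\sigma_0^+,\qquad q_1=q_0(I-\Pi),\qquad P_1=P_0-N_0 .
\]
Since $\sigma_0^*q_0$ is symmetric, $N_0$ is symmetric, $N_0\sigma_0=q_0\Pi$ and $q_1^*\sigma_0=0$. For $(\beta,g)\in\K$ write $\tilde g=g+N_0\beta$. By (C1), $\sigma_0^*\tilde g=-q_1^*\beta$. The left side is in the range of $\Pi$ and the right side is in its kernel. Therefore
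\begin{equation}\label{orth}
\sigma_0^*\tilde g=0,\qquad q_1^*\beta=0 .
\end{equation}

Let $(\beta(\cdot),g(\cdot)):[0,1]\to\K$ be measurable, and let $\xi(r)=\int_0^r\beta$. We claim that
\begin{equation}\label{path}
\int_0^1\la\tilde g,\xi\ra\,dr+\tfrac12P_1(\xi(1)+\sigma_0a)^2\ge0\qquad\text{for all }a\in\R^d.
\end{equation}
Consider first a step function with values $(\beta_i,g_i)$ on consecutive intervals of lengths $\lambda_i$. By \eqref{orth} and $q_1^*\sigma_0=0$, the left side is $\C_{P_0}$ of the list $(\lambda_i\beta_i,\lambda_ig_i)_i$ followed by $(\sigma_0a,-q_0a)$. It is nonnegative by Lemma \ref{L6}. The general case follows by approximation in $L^1$.

Let $c_1=\max_\K|\tilde g|\cdot\max_\K|\beta|$, which bounds the absolute value of the integral in \eqref{path}. Choose $\vartheta\in C_c^\infty(\R^n;[0,1])$ equal to $1$ on the ball of radius $|\sigma_0|+1$, and put
\[
\Phi(x)=\tfrac12\vartheta(x)N_0(x)^2,\qquad\Psi(x)=\tfrac12\vartheta(x)P_1(x)^2+(1-\vartheta(x))c_1 .
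\]
Taking a convex combination, we see that \eqref{path} remains true with $\Psi$ in place of $\frac12P_1(\cdot)^2$.

We now define the problem. Let $T=2$, $x_0=0$ and $h=\Phi$. The control is $u=(\beta,g,w,w')\in\K\times\R^d\times\{w'\in\R^d:|w'|\le1\}$, and
\[
\begin{array}{llll}
t<1:&b=\beta,&\sigma=\sigma_0,&f=\la\tilde g,x\ra-\la\Phi_x(x),\beta\ra-\tfrac12\tr\big(\sigma_0^*\Phi_{xx}(x)\sigma_0\big);\\[3pt]
t\ge1:&b=0,&\sigma=0,&f=\la q_1w',x\ra+\Psi(x-\sigma_0w).
\end{array}
\]
Assumptions \ref{A1} and \ref{A2} hold. For any admissible control, $x(t)=\xi(t\wedge1)+\sigma_0W(t\wedge1)$. By \eqref{orth}, $\la\tilde g,x\ra=\la\tilde g,\xi\ra$ and $q_1^*x=0$. It\^o's formula for $\Phi(x)$ then gives
\[
J(u)=\E\int_1^2\Big[\int_0^1\la\tilde g,\xi\ra\,dr+\Psi\big(\xi(1)+\sigma_0(W(1)-w(t))\big)\Big]dt\ge0 .
\]
Let $\tau=1\wedge\inf\{t:|W(t)|=1\}$. Take $\bar u=0$ on $[0,1)$ and $\bar u=(0,0,W(1),W(\tau))$ on $[1,2]$. Then $J(\bar u)=0$, so $\bar u$ is optimal.

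Solving \eqref{adj1} and \eqref{adj2} first on $[1,2]$ and then on $[0,1]$, we obtain for $t<1$
\[
p(t)=\Phi_x(\bar x(t))+q_1W(t\wedge\tau),\quad q(t)=\Phi_{xx}(\bar x(t))\sigma_0+q_11_{\{t\le\tau\}},\quad P^0(t)=\Phi_{xx}(\bar x(t))+P_1 .
\]
By \eqref{orth}, $\delta H(t;u)=\la q_1W(t\wedge\tau),\beta\ra+\la\tilde g,\sigma_0W(t)\ra=0$ for every $u$, so $V(t)=U$. For $t<\tau$ we have $\Phi_{xx}(\bar x(t))=N_0$. Hence $q=q_0$, $P^0=P_0$, $\delta b=\beta$ and $\delta G=\tilde g-N_0\beta=g$.
\end{proof}

\subsection{The Vector Identity}

\begin{proof}[Proof of Theorem \ref{T4}]
Fix $t$. By Lemma \ref{L4}, $\Y(t,\cdot)$ is semiconcave, and $p(t)$ belongs a.s.\ to its superdifferential $\partial^+\Y(t,\bar x(t))$. We use the theorems of Alexandrov and Mignot \cite[Chapters 12 and 13]{RW}. They give a Borel set $\mathcal A$ of full Lebesgue measure and symmetric matrices $N(x)$, $x\in\mathcal A$, such that
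\begin{gather}
\Y(t,x+\eta)=\Y(t,x)+\la\Y_x(t,x),\eta\ra+\tfrac12N(x)(\eta)^2+o(|\eta|^2),\notag\\
\sup\big\{|p'-\Y_x(t,x)-N(x)\eta|:\ p'\in\partial^+\Y(t,x+\eta)\big\}=o(|\eta|).\label{alex}
\end{gather}
On $\{\bar x(t)\in\mathcal A\}$ we therefore have $p(t)=\Y_x(t,\bar x(t))$, and $N_\circ(t):=N(\bar x(t))$ is the least element of $\N(t)$.

\emph{Step 1: $q=N_\circ\bar\sigma$.} Let $t$ be a mean-square Lebesgue point of $\bar b$, $\bar\sigma$, $G(\cdot\,;\bar u)$ and $q$. Put $s=t-\eps$ and $\Delta=W(t)-W(s)$. In $L^2$,
\[
\bar x(t)=\bar x(s)+\E_s[\bar\sigma(t)]\Delta+o(\sqrt\eps),\qquad p(t)=p(s)+\E_s[q(t)]\Delta+o(\sqrt\eps).
\]
Regard $(\bar x(t),p(t))$ as a function of the Brownian path. Let $(x',p')$ be its value on the path reflected at time $s$. Reflection preserves the Wiener measure, fixes $\F_s$-measurable variables, and changes $\Delta$ to $-\Delta$. Hence $p'\in\partial^+\Y(t,x')$ a.s., and in probability
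\[
x'-\bar x(t)=-2\bar\sigma(t)\Delta+o(\sqrt\eps),\qquad p'-p(t)=-2q(t)\Delta+o(\sqrt\eps).
\]
Let $S=1_{\{\bar x(t)\in\mathcal A\}}(q(t)-N_\circ(t)\bar\sigma(t))$. By \eqref{alex}, $S\Delta/\sqrt\eps\to0$ in probability. But $S$ is a limit in probability of $\F_s$-measurable matrices as $s\uparrow t$. So $(S,\Delta/\sqrt\eps)$ converges in law to $(S,\gamma)$, with $\gamma$ standard normal and independent of $S$. Thus $S\gamma=0$ a.s., which forces $S=0$.

\emph{Step 2: the exceptional set.} For $x\in\mathcal A$ put
\[
\mathcal H(x,v)=\la\Y_x,b(t,x,v)\ra+f(t,x,\Y,\sigma^*\Y_x,v),\qquad\mu(x)=\inf_{v\in U}\mathcal H(x,v).
\]
Put $\mu=-\infty$ outside $\mathcal A$. By \eqref{alex}, $\mathcal H(\cdot,v)$ is differentiable relative to $\mathcal A$, with gradient
\[
\mathcal H'(x,v)=Nb+b_x^*\Y_x+f_x+f_y\Y_x+\sum_jf_{z_j}\big((\sigma_x^j)^*\Y_x+N\sigma^j\big).
\]
For $i\le n$ and $c\in\mathbb Q$, let $B_{i,c}$ be the set of $x\in\mathcal A$ at which $\mathcal H(x,\cdot)$ has two minimizers $v,w$ with $\mathcal H'_i(x,v)<c<\mathcal H'_i(x,w)$. This set is the projection of a Borel set, so it is Lebesgue measurable.

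Let $x\in B_{i,c}$. On the line through $x$ in the $i$th coordinate direction, the function $\mu-cx_i$ has a strict local maximum at $x$. To see this, bound $\mu$ by $\mathcal H(\cdot,v)$ to the right of $x$ and by $\mathcal H(\cdot,w)$ to the left. A function of one real variable has at most countably many strict local maxima. By Fubini's theorem, $B_{i,c}$ is null. Let $Z_t$ be a null Borel set containing $\R^n\setminus\mathcal A$ and all the $B_{i,c}$.

\emph{Step 3.} On $\{\bar x(t)\notin Z_t\}$, Lemma \ref{L2} and \eqref{first} give $\delta H(t;v)=\mathcal H(\bar x(t),v)-\mathcal H(\bar x(t),\bar u(t))$. They also show that $V(t)$ is the set of minimizers of $\mathcal H(\bar x(t),\cdot)$. By Step 2, $\mathcal H'(\bar x(t),v)-\mathcal H'(\bar x(t),\bar u(t))=0$ for $v\in V(t)$. By Step 1, this difference equals $\delta G(t;v)+N_\circ(t)\delta b(t;v)$.
\end{proof}

\section{Examples}

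In the first two examples $T=3$, $n=2$, $d=1$, $x_0=0$ and $u=(v,w)\in[-1,1]^2$. The terminal cost $h$ is smooth, has bounded first and second derivatives, and equals $\frac c2x_2^2$ for $|x_2|\le2$, where $c\ge0$. We write $\mathbf e=(1,1)^*$ and, for $t<2$,
\[
\phi(t,r)=\E|r+W(2)-W(t)|,\qquad\text{so that}\quad\phi_{rr}(t,r)=\sqrt{\frac2{\pi(2-t)}}\,\exp\Big(-\frac{r^2}{2(2-t)}\Big).
\]
The same computations apply to the finite domain $\{-1,0,1\}\times\{-1,1\}$.

\medskip\noindent\textbf{Example 1.} Let
\[
dx_1=1_{[0,2)}dW,\qquad dx_2=1_{[0,1)}v\,dt,\qquad f=1_{[0,1)}\,v\,\phi_r(t,x_1)-1_{[2,3]}\,w\,(x_1+x_2).
\]
Consider the candidate with $\bar v=0$ and with $\bar w=\operatorname{sgn}\bar x_1(2)$ on $[2,3]$. For $t<2$,
\[
p=-\phi_r(t,W(t))\mathbf e,\qquad q=-\phi_{rr}(t,W(t))\mathbf e,\qquad P^0=\diag(0,c).
\]
The first-order condition holds. Every value is singular for $t<2$, while $V(t)=\{w=\bar w\}$ for $t\ge2$. On $[0,1)$ we have $\delta b=(0,v)^*$ and $\delta G=(v\phi_{rr},0)^*$. So \eqref{old} reads $cv^2\ge0$ and is satisfied.

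In fact no comparison with singular-valued controls can reject $\bar u$. Put $\xi=\int_0^1v\,dt$. Since $\phi_r(t,W(t))=\E_t\bar w$, every control with $w=\bar w$ on $[2,3]$ has cost $J(\bar u)+\frac c2\E\xi^2$.

Conditions (C1) and (C2) also hold for $N=P^0$, with $R=\phi_{rr}\mathbf e$ and $M=\phi_{rr}$. However, \eqref{new} requires $c\ge\phi_{rr}(t,W(t))$ a.s.\ for a.e.\ $t<1$. This means $c\ge\sqrt{2/\pi}$. The threshold is exact, because for any admissible control
\[
J(u)\ge\E\Big[\xi\phi_r(1,W(1))-\phi(1,W(1)+\xi)+\frac c2\xi^2\Big]\ge J(\bar u)+\frac12\Big(c-\sqrt{2/\pi}\Big)\E\xi^2 .
\]

Now replace $w$ in $f$ by the fixed random variable $\operatorname{sgn}W(2)$. Then $\bar u$ is optimal for every $c\ge0$, while $q$, $P^0$, $\delta b$ and $\delta G$ are unchanged on $[0,1)$. Thus \eqref{new} can fail for random coefficients.

\medskip\noindent\textbf{Example 2.} Here a nonzero gain is needed. In Example 1, set the noise and $f$ equal to zero on $[0,1)$, and keep the same rule for $\bar u$. On $[0,1)$ the quantities $\bar\sigma$, $p$, $q$ and $\delta G$ vanish, and $P^0=\diag(0,c)$. The test with $N=P^0$ is passed for all $c\ge0$. As before, $\bar u$ is optimal among singular-valued controls.

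Take $\Theta=-k\,\mathbf e^*1_{[1,3/2]}$ with $k>0$. On $[1,2)$ we have $q=-\phi_{rr}(t,\bar x_1(t))\mathbf e$, and $\phi_{rr}(t,\bar x_1(t))$ is a martingale. Hence the solution of \eqref{adj2} on $[1,3/2]$ is
\[
P^\Theta(t)=\diag(0,c)-\big(1-\exp(-k(3-2t))\big)\,\phi_{rr}(t,\bar x_1(t))\,\mathbf e\mathbf e^* ,
\]
and $P^\Theta(t)=P^\Theta(1)$ for $t<1$. Inequality \eqref{main} requires $c\ge(1-\exp(-k))\sqrt{2/\pi}$ for every $k$, that is, $c\ge\sqrt{2/\pi}$. This is again exact, since
\[
J(u)\ge\E\Big[-\phi(1,\xi)+\frac c2\xi^2\Big]\ge J(\bar u)+\frac12\Big(c-\sqrt{2/\pi}\Big)\E\xi^2.
\]

\medskip\noindent\textbf{Example 3.} Let $U\subset\R$ be compact, and consider
\[
dx_1=x_2\,dt,\qquad dx_2=u\,dt+dW,\qquad f=f_0(x,y,z)+u\,\ell(x,y,z),
\]
with $f_0$, $\ell$ and $h$ such that Assumption \ref{A1} holds. The noise is degenerate. Nevertheless, by Girsanov's theorem, the law of $\bar x(t)$ is equivalent to a nondegenerate Gaussian law for $t>0$. Here
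\[
\delta b=(v-\bar u)\bar\sigma,\qquad\delta G=(v-\bar u)(\bar\ell_x+\bar\ell_yp+\bar\ell_zq).
\]
By Theorem \ref{T4}, for a.e.\ $t$, almost surely on the event that $V(t)$ has more than one point, an optimal control satisfies
\[
\bar\ell_x+\bar\ell_y\,p+(1+\bar\ell_z)\,q=0\quad\text{in }\R^2 .
\]
Condition (C1) gives only the second coordinate of this identity, and \eqref{old} gives only a scalar inequality.

\end{document}
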